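# BAND STRUCTURE OF THE SPECTRUM OF A SYMMETRIZED AUTO-CROSS COVARIANCE MATRIX WITH A GROWING LAG

Claude

*Autonomous unpublished manuscript*

Let $\mathbf M_\tau=\frac1{2T}\sum_{t=1}^T(\mathbf e_t\mathbf e_{t+\tau}^*+\mathbf e_{t+\tau}\mathbf e_t^*)$, where the $\mathbf e_t\in\mathbb C^N$ have independent standardized entries with bounded moments of some order above two, and $N/T\to c$. Jin, Wang, Bai, Nair and Harding found that the limiting spectral distribution is the same for all lags $1\le\tau=o(T)$, and conjectured that it changes when $\tau/T\to d>0$. We confirm this and describe the change. The support of the limit is connected if and only if $c\le1+\operatorname{dist}(1,2d\mathbb Z)$. For $c>1$ and $d\to0$, it has of order $d^{-1/2}$ components, which we count up to a bounded error.

These bands are already present in the sample spectrum when $c>1$ and $\tau=o(T)$, provided the lag grows fast enough. It suffices that $\tau\gg\log T$ for sub-Gaussian entries with independent real and imaginary parts, or that $\tau\gg T^{1/(p+1)}$ under $2p\ge8$ bounded moments. We find the exact number of eigenvalues in each band and the sharp distance from the origin at which the gaps close. In this regime the lag-free law is correct globally but false at scale $\tau/T$.

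*AMS subject classifications:* Primary 60B20; secondary 62H25, 62M10.

*Keywords and phrases:* Auto-cross covariance, Chebyshev polynomials, exact separation, limiting spectral distribution, spectral gaps.

## 1. Introduction

Many procedures for high dimensional time series compare the eigenvalues of a sample autocovariance matrix with the spectrum that pure noise would produce. They rely on knowing where the noise eigenvalues lie.

For a Hermitian matrix $\mathbf A$, the empirical spectral distribution (ESD) $F^{\mathbf A}$ gives equal mass to each eigenvalue. A weak limit of ESDs is a limiting spectral distribution (LSD). A distribution $F$ is determined by its Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$, $z\in\mathbb C^+$. We write $\|F-G\|$ for the supremum distance between distribution functions.

The LSD of sample covariance matrices goes back to Marčenko and Pastur (1967). Silverstein and Bai (1995) and Bai, Miao and Jin (2007) treated products with a Hermitian matrix, and Silverstein and Choi (1995) characterized the support of the limit. Bai and Silverstein (1998, 1999) proved that, for nonnegative populations, a fixed gap in the support separates the sample eigenvalues exactly. Much finer results near regular edges are due to Knowles and Yin (2017) and, for indefinite populations, Fan and Johnstone (2022).

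Jin et al. (2014) derived the LSD of the symmetrized auto-cross covariance matrix. Bai and Wang (2015) recovered it under second moments from the theory of products, and Wang et al. (2015) showed that no eigenvalues lie outside its support. Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) extended the LSD theory to linear processes with fixed lags. Lags proportional to the sample size were studied for the unsymmetrized matrix by Nowak and Tarnowski (2017) and Yao and Yuan (2022).

### 1.1. Motivation and Main Results

Let $\mathbf e_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})'$, $1\le t\le T+\tau$. Throughout, the $\varepsilon_{it}$ are independent real or complex variables with mean 0 and variance 1, and
$$\mathbf M_\tau=\frac1{2T}\sum_{t=1}^T(\mathbf e_t\mathbf e_{t+\tau}^*+\mathbf e_{t+\tau}\mathbf e_t^*),\qquad\tau\ge1.$$
The law of Jin et al. (2014) does not involve $\tau$. Their Remark 1.2 extends it to $\tau=o(T)$ and conjectures that the LSD depends on $d$ when $\tau/T\to d>0$. We ask how far this freedom from the lag can be pushed, both to longer lags and to finer spectral scales.

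The first theorem settles the conjecture. It follows quickly from known results, and its main purpose is to define the law studied in the other two theorems.

**THEOREM 1.1.** *Assume:*

*(a) The $\varepsilon_{it}$ have uniformly bounded moments of some order greater than 2.*

*(b) $N/T\to c>0$ and $\tau/T\to d\in[0,\infty)$.*

*Then $F^{\mathbf M_\tau}$ converges weakly, almost surely, to the law $F_{c,d}$ defined by (2.2) below. The law $F_{c,0}$ is that of Jin et al. The laws $F_{c,d}$, $0\le d\le1$, are distinct, and $F_{c,d}=F_{c,1}$ for $d\ge1$. For some $\kappa_c>0$,*
$$\kappa_c\,d\le\|F_{c,d}-F_{c,0}\|\le2d/c,\qquad0\le d\le1.$$

For $d>0$, let $\alpha$ be the fractional part of $1/d$, and put
$$\sigma=\sqrt\alpha+\sqrt{1-\alpha},\qquad c_*(d)=1+\operatorname{dist}(1,2d\mathbb Z).$$
For $c>1$, put
$$\mathcal N_0(c,d)=\begin{cases}\dfrac4{\pi\sigma}\sqrt{\dfrac{c-1}d},&\alpha\ne0,\\[2ex]\dfrac2\pi\sqrt{\dfrac{c-1}d},&\alpha=0.\end{cases}$$

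**THEOREM 1.2.** *Let $c>0$ and $d>0$.*

*(i) If $c\le c_*(d)$, the support of $F_{c,d}$ is an interval. If $c>c_*(d)$, it consists of an isolated atom of mass $1-c_*(d)/c$ at the origin and a finite number $\mathcal N(c,d)\ge2$ of disjoint intervals.*

*(ii) For fixed $c>1$, we have $\mathcal N(c,d)=\mathcal N_0(c,d)+O(1)$ as $d\to0$.*

**Remark 1.1.** The dependence on the lag is not monotone. For $c=5/4$, the support is connected at $d=1$ and $d=1/3$, and disconnected at $d=1/2$ and $d=1/4$. For every $c>1$, the number of components tends to infinity as $F_{c,d}$ approaches $F_{c,0}$, whose support is an interval. The quantity $\sqrt d\,\mathcal N(c,d)$ has no limit.

We next consider the sample spectrum when $\tau=o(T)$. Let $q=\operatorname{dist}(T,2\tau\mathbb Z)$. List the positive eigenvalues of $\mathbf M_\tau$ in increasing order, and cut the list into consecutive *groups* of sizes
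$$q,\ \tau-q,\ q,\ \tau-q,\ \dots,$$
omitting empty groups.

**THEOREM 1.3.** *Assume:*

*(a) $N/T\to c>1$ and $d=\tau/T\to0$.*

*(b) One of the following holds.*

- *(b1) $\sup\mathrm E|\varepsilon_{it}|^{2p}<\infty$ for some $p\ge4$, and $\tau/T^{1/(p+1)}\to\infty$.*
- *(b2) The $\varepsilon_{it}$ are uniformly sub-Gaussian with independent real and imaginary parts, and $\tau/\log T\to\infty$.*

*Put*
$$x_*=\frac{(c-1)^{3/2}}{\sigma}\sqrt{\frac\tau T}.$$
*Then for each $\delta\in(0,1/2)$ there is $\kappa>0$ such that, with probability tending to one:*

*(i) Every group that meets $(0,(1-\delta)x_*]$ is at distance at least $\kappa\tau/T$ from all other eigenvalues. The number of these groups is $\frac12(1-\delta+o(1))\mathcal N_0(c,\tau/T)$.*

*(ii) Every interval of length $\delta\tau/T$ inside $[(1+\delta)x_*,\,x_*/\delta]$ contains an eigenvalue.*

*The same statements hold for $-\mathbf M_\tau$.*

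**Remark 1.2.** For $c>1$, the density of $F_{c,0}$ tends to $1/(\pi c(c-1))$ at the origin (see Section 2). The lag-free law therefore predicts of order $\tau$ eigenvalues in each gap in (i), whereas there are none. Under the assumptions of Theorem 1.3, that law cannot be localized to scale $\tau/T$. Also, $\|F^{\mathbf M_\tau}-F_{N/T,0}\|$ is at least a constant multiple of $\tau/T$ with probability tending to one.

**Remark 1.3.** The gaps shrink, their number diverges, and they accumulate at the origin, so the separation theorems cited above do not apply. Lemma A.3 gives exact separation for an arbitrary indefinite population of rank at most $\rho^2N$, $\rho<1$. It requires only that the relative width of the gap be much larger than $N^{-1/2}$. A rank-one population with Gaussian entries shows that this order cannot be improved.

The proof of that lemma combines two known ideas. One is to follow characteristics of the limiting equation, which goes back to Marčenko and Pastur (1967); for random characteristics see von Soosten and Warzel (2019) and Adhikari and Huang (2020). The other is the barrier method of Batson, Spielman and Srivastava (2012), developed by Srivastava and Vershynin (2013), Allen-Zhu, Liao and Orecchia (2015) and Chafaï and Tikhomirov (2018). Here two barriers are moved inside an interior gap. The picture of equally spaced points blurred by matrix noise appears, for an additive Gaussian model, in Johansson (2004).

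Section 2 reduces the model to path graphs and proves Theorem 1.1. Sections 3 and 4 prove Theorems 1.2 and 1.3. Appendix A establishes exact separation, and Appendix B contains the deterministic estimates. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

## 2. Reduction to Path Graphs

Write $\mathbf M_\tau=T^{-1}\mathbf X\mathbf B\mathbf X^*$, where $\mathbf X=(\varepsilon_{it})$ and $B_{st}=\frac12I(|s-t|=\tau)$. The graph of $\mathbf B$ consists of $\tau$ disjoint paths. With $d=\tau/T$ and $L=\lfloor1/d\rfloor+1$, there are $(1-\alpha)\tau$ paths with $L$ vertices and $\alpha\tau$ paths with $L+1$ vertices.

A path with $L$ vertices contributes the eigenvalues $\cos(\pi k/(L+1))$, $1\le k\le L$. These are the zeros of the Chebyshev polynomial $U_L$. Giving mass $1/T$ to each nonzero eigenvalue of $\mathbf B$ therefore produces the measure
$$\nu_d=d(1-\alpha)\sum_{b\ne0:\,U_L(b)=0}\delta_b+d\alpha\sum_{b\ne0:\,U_{L+1}(b)=0}\delta_b.\tag{2.1}$$
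We use (2.1) for all real $d>0$, and let $\nu_0$ be the arcsine law on $[-1,1]$. The map $d\mapsto\nu_d$ is weakly continuous on $[0,\infty)$ and constant on $[1,\infty)$. Since $U_L$ has $2\lfloor L/2\rfloor$ nonzero zeros, the total mass of $\nu_d$ is $c_*(d)$.

We use two known results. First, suppose the entries satisfy Lindeberg's condition, the dimensions are proportional, and the ESD of a nonrandom Hermitian $\mathbf B$ converges. Then the ESD of $T^{-1}\mathbf X\mathbf B\mathbf X^*$ has a nonrandom limit almost surely (Bai and Silverstein, 2010, Theorem 4.1). Interlacing two arrays shows that the limit does not depend on the laws of the entries. We may thus compute it for Gaussian entries and diagonal $\mathbf B$.

Second, for that case, Silverstein and Bai (1995) show that $u(z)=-1/(cm(z))$ is the unique solution in $\mathbb C^+$ of
$$z=f(u),\qquad f(u)=cu+\int\frac{ub}{u-b}\,\nu_d(db).\tag{2.2}$$
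This proves the convergence in Theorem 1.1. Fixed lags have $d=0$, so $F_{c,0}$ is the law of Jin et al.

Counting closed walks gives $\operatorname{tr}\mathbf B^2=T/2$ and $\operatorname{tr}\mathbf B^4=(2T+4(T-\tau)_+)/16$. Expanding (2.2) at infinity, we obtain
$$\int x^4\,dF_{c,d}=2c^2\Big(\int b^2d\nu_d\Big)^2+c^3\int b^4d\nu_d=\frac{c^2}2+\frac{c^3}8\big(3-2\min(d,1)\big).$$
Hence the laws are distinct for $0\le d\le1$. The Marčenko–Pastur bound on the norm places all their supports in $[-R,R]$, where $R=(\sqrt c+\sqrt2)^2$. Integration by parts then gives $c^3d/4\le2R^4\|F_{c,d}-F_{c,0}\|$.

For the upper bound, take $\tau\le T$ and order the paths. In each path after the first, replace the vector at its first vertex by the vector at the last vertex of the preceding path. Each replacement has rank at most 2. The result is a lag-one matrix built from $T+1$ independent vectors, so the rank inequality gives $\|F_{c,d}-F_{c,0}\|\le2d/c$. This proves Theorem 1.1.

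Finally, for $d=0$ and $c>1$, we have $f(u)=(c-1)u-iu^2+O(u^4)$ near the origin in $\mathbb C^+$. Inverting gives
$$m(z)=-\frac{c-1}{cz}+\frac i{c(c-1)}+O(z),$$
locally uniformly in $c$. This is the expansion used in Remark 1.2.

## 3. Derivation of the Support of $F_{c,d}$

### 3.1. Notation

For $u\in\mathbb C$, define
$$\psi(u)=\int\frac{b^2}{|u-b|^2}\,\nu_d(db),\qquad\Omega=\{u\in\mathbb R:\psi(u)<c\}.$$
On the real line, $f'=c-\psi$. The function $\psi$ is even, is strictly convex between consecutive atoms of $\nu_d$, and satisfies $\psi(0)=c_*(d)$.

Let $\mathcal S$ be the support of $F_{c,d}$, with the origin removed if it is isolated. A *cell* is an open interval between consecutive zeros of $U_LU_{L+1}$. For $c>1$, put
$$u_*=\sqrt{(c-1)d}\,/\sigma.$$

### 3.2. Derivation

The map $f$ is a homeomorphism of $\Omega$ onto $\mathbb R\setminus\mathcal S$. This is the criterion of Silverstein and Choi (1995), and we recall the argument in order to cover the origin.

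If $u_0\in\Omega$, the local inverse of $f$ at $u_0$ preserves $\mathbb C^+$, so it equals $u(z)$. Thus $m=-1/(cu)$ is analytic near $f(u_0)$ and real on the real axis, unless $u_0=0$. In that case $m$ has a simple pole at the origin, corresponding to mass $f'(0)/c=1-c_*(d)/c$.

Conversely, $u(z)$ is meromorphic and real on $\mathbb R\setminus\mathcal S$. The identity $f(u(z))=z$ shows that $u$ is finite, avoids the atoms of $\nu_d$, and satisfies $f'(u)u'=1$. Since $u$ preserves $\mathbb C^+$, we have $u'\ge0$, and so $f'(u)>0$.

An atom of $F_{c,d}$ forces $u\to0$ and hence can only be at $f(0)=0$. Thus $\mathcal S$ has no isolated points. The set $\Omega$ has two unbounded components and at most one component between consecutive atoms of $\nu_d$. Therefore
$$\#\{\text{components of }\mathcal S\}=1+\#\{\text{intervals between consecutive atoms on which }\inf\psi<c\}.\tag{3.1}$$

By Lemma B.1, $\psi(u)\ge\psi(0)=c_*(d)$ on the convex hull of the atoms. If $c\le c_*(d)$, the right side of (3.1) is 1 and $0\notin\Omega$, so the support is an interval. If $c>c_*(d)$, then $0\in\Omega$, which gives the isolated atom and at least two bands. This proves (i).

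Now fix $c>1$ and let $d\to0$. By (B.3), the bounded components of $\Omega$ lie in $|u|\le C\sqrt d$. By Lemma B.2 and symmetry, a cell in this range with endpoint $b$ satisfies
$$\inf\psi=1+\sigma^2b^2/d+O(\sqrt d).$$
It therefore meets $\Omega$ if $|b|\le u_*-Cd$, and does not if $|b|\ge u_*+Cd$.

The interval $[-u_*,u_*]$ contains $4u_*/(\pi d)+O(1)$ cells. Except at the origin, an interval between consecutive atoms consists of one cell when $\alpha\ne0$, and of two cells when $\alpha=0$. Substitution in (3.1) proves (ii) and completes the proof of Theorem 1.2.

## 4. Derivation of the Bands of $\mathbf M_\tau$

### 4.1. Notation

In this section $d=\tau/T$, and $f$ is formed with $N/T$ in place of $c$. Let $n=\operatorname{rank}\mathbf B=c_*(d)T$. Since $c_*(d)\to1$, we may fix $\rho<1$ with $n\le\rho^2N$.

Write $\mathbf B=\mathbf V\mathbf D\mathbf V^*$, where $\mathbf V^*\mathbf V=\mathbf I_n$ and $\mathbf D$ is diagonal and invertible. Let $\mathbf y_1^*,\dots,\mathbf y_N^*$ be the rows of $\mathbf Y=\mathbf X\mathbf V$, and put $\mathbf W=\mathbf Y^*\mathbf Y$. For a given $\lambda>0$, define
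$$\mathbf A_i=-T\lambda\mathbf D^{-1}+\sum_{k\le i}\mathbf y_k\mathbf y_k^*,\qquad\mathbf R_i(\ell)=(\mathbf A_i-\ell)^{-1},\qquad g_i(\ell)=\frac1{1+\operatorname{tr}\mathbf R_i(\ell)}.$$
For a parameter $J\in(0,N]$, put
$$j_i=N+J-i,\qquad\Phi_i(\ell)=\ell+j_ig_i(\ell).$$
Call $\ell$ *admissible at time $i$* if $j_i\|g_i\mathbf R_i\|_F^2\le1$, where $\|\cdot\|_F$ is the Frobenius norm. For real $\ell$, this means $\Phi_i'(\ell)\ge0$. For $\ell\in\mathbb C^+$, it follows from $\Im\Phi_i(\ell)>0$, because
$$\Im g_i(\ell)=-\|g_i\mathbf R_i\|_F^2\,\Im\ell.\tag{4.1}$$

Failure probabilities are measured by
$$\Pi(\Delta)=\begin{cases}(\sqrt N/\Delta)^p+\Delta^{1-p/2},&\text{under }2p\text{ bounded moments},\\ e^{-\kappa\Delta^2/N}+e^{-\kappa\sqrt\Delta},&\text{for entries as in (b2)}.\end{cases}$$
For every fixed $a>0$, assumption (b) gives
$$d^{-1/2}\,\Pi(aN\sqrt d)\to0.\tag{4.2}$$
Indeed, under (b1) the left side is $O(T^{1/2}\tau^{-(p+1)/2}+T^{1-p/4}\tau^{-p/4})$. Under (b2) it is $O(\sqrt T\,e^{-\kappa\tau}+\sqrt T\,e^{-\kappa T^{1/4}})$.

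### 4.2. Derivation

**The gap at the origin.** Apply Lemma A.3 with $\mathbf V\mathbf V^*$ in place of $\mathbf B$. The corresponding function $f(u)=(Nu+nu/(u-1))/T$ is increasing on $[0,1-\rho]$. Taking $u^+=1-\rho$ and $\omega=1/4$, we find that, with probability tending to one,
$$\lambda_{\min}(\mathbf W)\ge\tfrac45(1-\rho)^2N.\tag{4.3}$$
On this event, the nonzero eigenvalues of $\mathbf M_\tau$ are those of $\mathbf H=T^{-1}\mathbf W^{1/2}\mathbf D\mathbf W^{1/2}$. Since $\|\mathbf D^{-1}\|\le C/d$, they have modulus at least $\kappa d$. By Sylvester's law of inertia, $\mathbf M_\tau$ and $\mathbf B$ have equally many positive eigenvalues.

**Proof of (i).** Exactly $q$ paths have an even number of vertices, and the zeros of $U_L$ and $U_{L+1}$ interlace. The distinct positive eigenvalues of $\mathbf B$, in increasing order, therefore have multiplicities $q,\tau-q,q,\dots$, with zeros omitted. These are the sizes of the groups.

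By Lemma B.2, each cell in $[0,(1-\delta/3)u_*]$ contains a closed interval $I$ of length $\kappa d$ on which $f'\ge\kappa$. By Lemma B.3,
$$f(u)=(c-1+o(1))u\quad\text{uniformly on these intervals}.\tag{4.4}$$
Thus $f(I)$ has length at least $\kappa^2d$ and lies in $(0,C\sqrt d]$.

Let $\lambda'<\lambda''$ divide $f(I)$ into three equal parts. Lemma A.3 applies at both points, with $\omega$ a small fixed multiple of $\sqrt d$. It shows that $[\lambda',\lambda'']$ contains no eigenvalue of $\mathbf M_\tau$. It also shows that $\mathbf M_\tau$ has as many eigenvalues above this interval as $\mathbf B$ has above $I$.

There are $O(d^{-1/2})$ cells, so by (4.2) these conclusions hold for all of them simultaneously. Together with (4.3), they separate the corresponding groups by gaps of length at least $\kappa d$. Since $x_*=(c-1)u_*$, relation (4.4) shows that every group meeting $(0,(1-\delta)x_*]$ is covered. The number of such groups is the number of distinct positive eigenvalues of $\mathbf B$ below $(1-\delta+o(1))u_*$. The count in Section 3.2 now proves (i).

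**Proof of (ii).** Fix $\lambda\in[(1+\delta)x_*,x_*/\delta]$, and let $\eta=tN\sqrt d$ with $t>0$ small and fixed. Lemma B.4 provides $\ell_0\in\mathbb C^+$ with
$$\ell_0+Ng_0(\ell_0)=i\eta,\qquad|g_0(\ell_0)-1|\le\rho,\qquad\kappa_1\sqrt d\le-\Im g_0(\ell_0)\le C_1\sqrt d.$$
Here $\kappa_1\le1\le C_1$ do not depend on $t$. Choose
$$J=\frac{tN}{2C_1},\qquad\Delta=\frac{\kappa_1\eta}{8C_1},\qquad\ell_i=\ell_{i-1}+g_{i-1}(\ell_{i-1}).$$
Then $\Im\Phi_0(\ell_0)\ge\eta/2$. On the event of Lemma A.2, induction on $i$ gives
$$\Im\ell_i>0,\qquad|\Phi_i(\ell_i)-\Phi_0(\ell_0)|\le\Delta,\qquad|g_i(\ell_i)-g_0(\ell_0)|\le\frac{2\Delta}J=\frac{\kappa_1\sqrt d}2.$$
Indeed, these bounds imply $\Im\Phi_i(\ell_i)>0$ and $|g_i(\ell_i)|\le6$. So $\ell_i$ is admissible, the next step can be taken, and $\Im\ell_{i+1}>0$ by (4.1).

At time $N$, we get $|\ell_N-i\eta|\le3\Delta<\eta/2$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\mathbf A_N$. Applying (4.1) at $\ell_N$ gives
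$$\kappa_2\frac{\sqrt d}\eta\le\sum_k\frac1{\mu_k^2+\eta^2}\le C_2\frac{\sqrt d}\eta,\tag{4.5}$$
with $\kappa_2$ and $C_2$ independent of $t$.

Use (4.5) both at $\eta$ and at $\eta'=\kappa_2\eta/(3C_2)$. If all $|\mu_k|$ exceeded $\eta$, we would have
$$3C_2\frac{\sqrt d}\eta\le\sum_k\frac1{\mu_k^2+\eta'^2}\le2\sum_k\frac1{\mu_k^2+\eta^2}\le2C_2\frac{\sqrt d}\eta,$$
which is impossible. Hence $\min_k|\mu_k|\le\eta$.

Now $\mathbf A_N=\mathbf W^{1/2}(\mathbf I-\lambda\mathbf H^{-1})\mathbf W^{1/2}$. By (4.3), some eigenvalue $\lambda_k$ of $\mathbf H$ satisfies $|1-\lambda/\lambda_k|\le Ct\sqrt d$, and so $|\lambda_k-\lambda|\le Ctd$. Choose $t$ so that this is less than $\delta d/4$. By (4.2), the conclusion holds simultaneously for all $\lambda$ in a grid of mesh $\delta d/4$. This proves (ii).

The matrix $-\mathbf B$ has the same spectrum as $\mathbf B$, so the argument also applies to $-\mathbf M_\tau$. This completes the proof of Theorem 1.3.

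## APPENDIX A: JUSTIFICATION OF EXACT SEPARATION

We keep the notation of Section 4.1, but $\mathbf B$ is now any nonrandom Hermitian matrix. The entries either have $2p$ bounded moments for some $p>2$, or are sub-Gaussian as in (b2). For every nonrandom $\mathbf G$,
$$\mathrm E|\mathbf y_i^*\mathbf G\mathbf y_i-\operatorname{tr}\mathbf G|^p\le C\|\mathbf G\|_F^p\tag{A.1}$$
by Lemma B.26 of Bai and Silverstein (2010). In the sub-Gaussian case, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathrm P\big(|\mathbf y_i^*\mathbf G\mathbf y_i-\operatorname{tr}\mathbf G|>s\|\mathbf G\|_F\big)\le Ce^{-\kappa s}.\tag{A.2}$$

Suppose $w$ is admissible at time $i-1$, and that $j=j_{i-1}\ge4$. Put $g=g_{i-1}(w)$. A *step* moves $w$ to $v=w+g$ and adds $\mathbf y\mathbf y^*$, where $\mathbf y=\mathbf y_i$. Define
$$\mathbf S=g\mathbf R_{i-1}(w),\qquad\mathbf Q=g\mathbf R_{i-1}(v)=\mathbf S(\mathbf I-\mathbf S)^{-1},$$
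$$\xi=\mathbf y^*\mathbf Q\mathbf y-\operatorname{tr}\mathbf Q,\qquad\chi=\mathbf y^*\mathbf Q^2\mathbf y-\operatorname{tr}\mathbf Q^2,\qquad\Xi=1+\sqrt j\,|\xi|+j|\chi|.$$
Admissibility gives $\|\mathbf S\|_F\le j^{-1/2}$ and $\|\mathbf Q\|_F\le2j^{-1/2}$. The step is *good* if $\Xi\le\kappa_0\sqrt j$, where $\kappa_0$ is a small absolute constant.

**LEMMA A.1.** *After a good step, $\mathbf R_i(v)$ and $g_i(v)$ exist, and*
$$g_i(v)/g=1+\chi+O(\Xi^2j^{-3/2})=1+O(\Xi/j).$$
*If $w$ is real and $g>0$, then $g_i(v)>0$, and $\mathbf A_i-v$ has the same inertia as $\mathbf A_{i-1}-w$.*

PROOF. We have $g+\operatorname{tr}\mathbf S=1$ and $\mathbf Q-\mathbf S=\mathbf S\mathbf Q=\mathbf Q^2-\mathbf S\mathbf Q^2$. Hence
$$g+\operatorname{tr}\mathbf Q=1+\operatorname{tr}\mathbf Q^2+O(j^{-3/2}),\qquad g+\mathbf y^*\mathbf Q\mathbf y=1+O(\Xi j^{-1/2}).$$
The second quantity is within $1/2$ of 1 when $\kappa_0$ is small. The rank-one inversion formula then gives
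$$\frac g{g_i(v)}=g+\operatorname{tr}\mathbf Q-\frac{\operatorname{tr}\mathbf Q^2+\chi}{g+\mathbf y^*\mathbf Q\mathbf y}=1-\chi+O(\Xi^2j^{-3/2}).$$
Taking reciprocals proves the expansion, and also the positivity in the real case.

For the inertia, note that $\mathbf A_{i-1}-w-sg$ is invertible for $0\le s\le1$, since $\|\mathbf S\|<1$. So is $\mathbf A_{i-1}-v+s\mathbf y\mathbf y^*$, since $1+s\,\mathbf y^*\mathbf Q\mathbf y/g$ is positive at $s=0$ and at $s=1$. Inertia is constant along both paths. ∎

**LEMMA A.2.** *Let $0<\Delta\le J\le N$. At each time $i-1$, suppose that a rule depending on $\mathbf y_1,\dots,\mathbf y_{i-1}$ either stops or selects an admissible $w_{i-1}$ with $|g_{i-1}(w_{i-1})|\le6$. Put*
$$v_i=w_{i-1}+g_{i-1}(w_{i-1}),\qquad\zeta_i=g_i(v_i)-g_{i-1}(w_{i-1}).$$
*With probability at least $1-C\Pi(\Delta)$, all steps taken are good, and after each step $k$,*
$$\Big|\sum_{i\le k}\big(\Phi_i(v_i)-\Phi_{i-1}(w_{i-1})\big)\Big|\le\Delta,\qquad\Big|\sum_{i\le k}\zeta_i\Big|\le\frac{2\Delta}J.$$

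PROOF. By enlarging $C$, we may assume that $\Delta$ exceeds a large multiple of $\sqrt N$. Stop after the first step that is not good. Set $\zeta_i=0$ for that step and for steps not taken.

Conditionally on the past, $\Xi$ has bounded $p$th moment by (A.1), or an exponential tail by (A.2). Summing over the steps, the probability that some step is not good is at most $CJ^{1-p/2}$ or $Ce^{-\kappa\sqrt J}$, respectively.

For a good step, $\Phi_i(v_i)-\Phi_{i-1}(w_{i-1})=j_i\zeta_i$. Lemma A.1 gives $|j_i\zeta_i|\le C\Xi$. Moreover, $\chi$ has conditional mean zero, and $|\chi|\le C\Xi^2j^{-3/2}$ when the step is not good. Therefore
$$|\mathrm E(j_i\zeta_i\mid\mathbf y_1,\dots,\mathbf y_{i-1})|\le Cj_{i-1}^{-1/2}.$$
These conditional means total at most $C\sqrt N\le\Delta/2$.

The centered sums form a martingale. By the Burkholder and Doob inequalities, its maximum modulus exceeds $\Delta/2$ with probability at most $C(\sqrt N/\Delta)^p$. Under (A.2), the real and imaginary parts of the increments have conditional moment generating functions at most $e^{Cs^2}$ for small $|s|$. Taking $|s|=\kappa\Delta/N$ gives the bound $Ce^{-\kappa\Delta^2/N}$. This proves the first inequality.

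The second follows by summation by parts, because $1/j_i$ is increasing and at most $1/J$. ∎

**LEMMA A.3.** *Let $\mathbf B$ have nonzero eigenvalues $\beta_1,\dots,\beta_n$, where $n\le\rho^2N$ and $\rho<1$, and put*
$$f(u)=\frac1T\Big(Nu+\sum_k\frac{u\beta_k}{u-\beta_k}\Big).$$
*Suppose that $[u^-,u^+]\subset(0,\infty)$ contains no $\beta_k$, that $f'(u^\pm)\ge0$, and that $f(u^\pm)=(1\pm\omega)\lambda$ with $\lambda>0$ and $0<\omega\le1/4$.*

*Then, with probability at least $1-C\Pi(\kappa\omega N)$, $\lambda$ is not an eigenvalue of $T^{-1}\mathbf X\mathbf B\mathbf X^*$, and exactly $\#\{k:\beta_k>u^+\}$ eigenvalues exceed it. The constants depend only on $\rho$ and the bounds on the entries.*

PROOF. *Starting points.* The condition $f'(u^\pm)\ge0$ says that $\sum_k\beta_k^2/(u^\pm-\beta_k)^2\le N$. By the Cauchy–Schwarz inequality,
$$\frac{Tf(u^\pm)}{Nu^\pm}\in[1-\rho,1+\rho].$$
Put $a^\pm=T\lambda/(Nu^\pm)$ and $v_0^\pm=-Na^\pm$. Then $a^\pm\ge\frac45(1-\rho)$, $a^+\le2$ and $a^-\le8/3$. Direct substitution gives
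$$\frac1{g_0(v_0^\pm)}=\frac1{a^\pm}\mp\omega,\qquad v_0^\pm+Ng_0(v_0^\pm)=\pm\,\omega Na^\pm g_0(v_0^\pm).$$
In particular, $\kappa\le g_0(v_0^\pm)\le4$. We can therefore take $J=\Delta$ equal to a small constant multiple of $\omega N$, so that
$$\Phi_0(v_0^-)\le-10J,\qquad\Phi_0(v_0^+)\ge10J.\tag{A.3}$$

*Moving the barriers.* We construct points $v_i^-<v_i^+$ with three properties:

1. Both matrices $\mathbf A_i-v_i^\pm$ are invertible and have the inertia of $\mathbf A_0-v_0^+$.
2. $0<g_i(v_i^-)\le6$.
3. $\Phi_i(v_i^-)\le-9J$ and $\Phi_i(v_i^+)\ge9J$.

They hold for $i=0$. Suppose they hold at time $i<N$. By the first two, $\mathbf A_i$ has no eigenvalue in $[v_i^-,v_i^+]$, and $g_i$ is smooth, positive and decreasing there.

Let $w_i^+$ be the smallest point of this interval at which $\Phi_i=\Phi_i(v_i^+)$. Let $w_i^-$ be the largest point of $[v_i^-,w_i^+]$ at which $\Phi_i=\Phi_i(v_i^-)$. These choices force $\Phi_i'(w_i^\pm)\ge0$, so both points are admissible. The values of $\Phi_i$ are unchanged, and
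$$0<g_i(w_i^+)\le g_i(w_i^-)\le g_i(v_i^-).\tag{A.4}$$
Set $v_{i+1}^\pm=w_i^\pm+g_i(w_i^\pm)$. Since $g_i$ is decreasing and $j_i\ge1$,
$$v_{i+1}^+-v_{i+1}^-\ge\Phi_i(w_i^+)-\Phi_i(w_i^-)>0.$$

Stop if one of the three properties fails, and apply Lemma A.2 to each of the two sequences. On the resulting event the construction never stops. Lemma A.1 preserves the inertia and the positivity of $g$. By (A.4), $g_i(v_i^-)\le4+\sum_{k\le i}\zeta_k^-\le6$. The third property follows from (A.3), because the increments of $\Phi$ telescope.

At time $N$ we have $v_N^\pm=\Phi_N(v_N^\pm)-Jg_N(v_N^\pm)$, so $v_N^-<0<v_N^+$. Hence $\mathbf A_N$ is invertible and has the inertia of
$$\mathbf A_0-v_0^+=T\lambda\big((u^+)^{-1}\mathbf I-\mathbf D^{-1}\big).$$
It thus has $\#\{\beta_k<0\}+\#\{\beta_k>u^+\}$ positive eigenvalues.

*Counting eigenvalues.* The two Schur complements of
$$\begin{pmatrix}-T\lambda\mathbf I_N&\mathbf Y\\ \mathbf Y^*&-\mathbf D^{-1}\end{pmatrix}$$
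are $\mathbf A_N/(T\lambda)$ and $\mathbf X\mathbf B\mathbf X^*-T\lambda\mathbf I_N$. By additivity of inertia, the latter is invertible and has $\#\{\beta_k>u^+\}$ positive eigenvalues. ∎

## APPENDIX B: SOME DETERMINISTIC LEMMAS

For real $u$, let $\psi_L(u)=\sum b^2/(u-b)^2$, summed over the nonzero zeros of $U_L$. By (2.1),
$$\psi=d\big((1-\alpha)\psi_L+\alpha\psi_{L+1}\big).$$
For $|u|<1$, write $u=\sin\theta$, $s=\tan^2\theta$ and $\phi_L=(L+1)(\pi/2-\theta)$.

**LEMMA B.1.** *Away from the zeros of $U_L$,*
$$\psi_L=L-1+\Big(1+\frac s2+(L+1)\tan\theta\cot\phi_L\Big)^2+(L-1)(L+3)s-\frac94s^2.\tag{B.1}$$
*For every $L\ge1$ and $|u|\le\cos(\pi/(L+2))$,*
$$\psi_L(u)\ge\psi_L(0)=2\lfloor L/2\rfloor.\tag{B.2}$$
*Consequently, $\psi\ge c_*(d)$ on the convex hull of the atoms of $\nu_d$. On that set, if $d\le1/3$, we also have*
$$\psi(u)\ge1+\frac{3u^2}{4d}.\tag{B.3}$$

PROOF. Put $G=U_L'/U_L$ and $h=uG$. Then $\psi_L=L-2uG-u^2G'$. The differential equation
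$$(1-u^2)U_L''-3uU_L'+L(L+2)U_L=0$$
turns this into
$$\psi_L=L+h^2-(2+3s)h+L(L+2)s.$$
Since $U_L(u)=\sin\phi_L/\cos\theta$, we have $h=s-(L+1)\tan\theta\cot\phi_L$. Completing the square gives (B.1).

In the range of (B.2), $\frac94s\le\frac94\cot^2(\pi/(L+2))\le\frac14(L+2)^2$. Therefore
$$\psi_L\ge L-1+\big(\tfrac34L^2+L-4\big)s.\tag{B.4}$$
This proves (B.2) for odd $L\ge3$, and the case $L=1$ is trivial.

For even $L$, convexity and symmetry give (B.2) between the two zeros nearest the origin. Outside that interval, $s\ge\pi^2/(4(L+1)^2)$. For $L\ge4$, the last term of (B.4) is then at least $\frac{3\pi^2}{16}\cdot\frac{16}{25}>1$. For $L=2$, the function $\psi_2$ decreases on $(1/2,1/\sqrt2]$ to the value 6. This proves (B.2).

All atoms of $\nu_d$ satisfy $|b|\le\cos(\pi/(L+2))$, so the bounds apply to both $\psi_L$ and $\psi_{L+1}$. Finally, (B.3) follows from (B.4), since $d(L-1+\alpha)=1$ and $L\ge\max(4,1/d)$. ∎

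**LEMMA B.2.** *Fix $K>0$ and let $d\to0$. Uniformly over cells $I\subset[0,K\sqrt d]$, the length of $I$ is $(\pi/2+O(\sqrt d))d$, and for either endpoint $b$,*
$$\inf_I\psi=1+\sigma^2b^2/d+O(\sqrt d).$$
*For each $a>0$ there is $\kappa>0$ such that, for small $d$, every such cell contains a closed interval of length $\kappa d$ on which $\psi\le1+\sigma^2b^2/d+a$.*

PROOF. In the variable $\theta$, the zeros of $U_L$ are $\pi k/(L+1)$ with $k\in\mathbb Z+(L+1)/2$. The neighbouring zeros of $U_{L+1}$ are $\pi(k\pm\frac12)/(L+2)$. Since $L=1/d+O(1)$, this gives the length.

Expanding (B.1), and using $|\cot\phi|\le\csc^2\phi$, we find
$$d\,\psi_L=1+\big(b^2/d+O(\sqrt d)\big)\csc^2\phi_L$$
on $I$. The same formula holds with $L+1$ in place of $L$.

Parametrize $I$ by $t\in(0,1)$, affinely in $\theta$, with $t=0$ at the zero of $U_L$. Then $|\sin\phi_L|=\sin(a_1t)$ and $|\sin\phi_{L+1}|=\sin(a_2(1-t))$, where $a_1,a_2=\pi/2+O(\sqrt d)$. Hence, uniformly in $t$ and $\alpha$,
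$$\psi=1+\big(b^2/d+O(\sqrt d)\big)\Sigma(t),\qquad\Sigma(t)=\frac{1-\alpha}{\sin^2(\pi t/2)}+\frac\alpha{\cos^2(\pi t/2)}.$$
By the Cauchy–Schwarz inequality, $\inf\Sigma=\sigma^2$. This gives the upper bound on $\inf_I\psi$. It gives the lower bound when $b^2/d\ge C\sqrt d$, and otherwise the bound $\psi\ge1$ suffices.

For the last assertion, suppose that $\alpha\le1/2$; the other case is symmetric. The infimum of $\Sigma$ occurs at some $t_0\in[1/2,1]$. On $[t_0-2\kappa,t_0-\kappa]$, the second term of $\Sigma$ is no larger than at $t_0$, and the first is larger by at most $C\kappa$. Choosing $\kappa$ small finishes the proof. ∎

**LEMMA B.3.** *If $d\to0$ and $u\to0$ in $\mathbb C$ with $\psi(u)$ bounded, then $\int b(u-b)^{-1}\nu_d(db)\to-1$.*

PROOF. For fixed $a>0$, the integral over $|b|\le a$ has modulus at most $(\psi(u)\,\nu_d[-a,a])^{1/2}$. The remaining integral tends to $-\nu_0(|b|>a)$. Now let $a\to0$. ∎

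**LEMMA B.4.** *In the setting of Section 4, there are positive constants $t_1,\kappa_1,C_1$, depending only on $c$, $\rho$ and $\delta$, with the following property. Let $N$ be large, $\lambda\in[(1+\delta)x_*,x_*/\delta]$, and $\eta=tN\sqrt d$ with $0<t\le t_1$. Then some $\ell\in\mathbb C^+$ satisfies*
$$\ell+Ng_0(\ell)=i\eta,\qquad|g_0(\ell)-1|\le\rho,\qquad\kappa_1\sqrt d\le-\Im g_0(\ell)\le C_1\sqrt d.$$

PROOF. *Existence.* The function $\ell+Ng_0(\ell)$ is rational with real coefficients and equals $\ell+N+o(1)$ at infinity. For $z\in\mathbb C^+$, the equation $\ell+Ng_0(\ell)=z$ has no real root. Its number of roots in $\mathbb C^+$ is therefore independent of $z$, and is positive when $\Im z$ is large. Choose such a root for $z=i\eta$, and write $g=g_0(\ell)$ and $\mathbf R=\mathbf R_0(\ell)$.

*Location.* By (4.1),
$$\eta=\big(1-N\|g\mathbf R\|_F^2\big)\Im\ell.\tag{B.5}$$
Thus $N\|g\mathbf R\|_F^2<1$, and $|1-g|=|\operatorname{tr}g\mathbf R|\le\sqrt{n/N}\le\rho$. It follows that $\ell=-Ng(1+O(\sqrt d))$.

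Put $u=-T\lambda/\ell\in\mathbb C^+$. Then $|u|\asymp\sqrt d$ and $\Im\ell\asymp N\,\Im u/\sqrt d$. The eigenvalues of $\mathbf R$ are $\beta_k/(\ell(u-\beta_k))$, so
$$N\|g\mathbf R\|_F^2=(1+o(1))\frac{\psi(u)}c,\qquad1-g=-\frac{1+o(1)}c\int\frac b{u-b}\,\nu_d(db).\tag{B.6}$$
In particular, $\psi(u)\le c+o(1)$. Lemma B.3 gives $g\to1-1/c$, and hence $u=(1+o(1))\lambda/(c-1)$. Therefore $\Re u\ge(1+\delta/2)u_*$.

*Lower bound.* Suppose that $\Im u\le a^2d$ for a small constant $a$. Distinct atoms near $u$ are at least $d$ apart. Let $u'=\Re u$ if this point is at distance at least $ad$ from all atoms. Otherwise, obtain $u'$ by moving $\Re u$ away from the nearest atom to distance $ad$.

In either case, $|u-b|\le(1+4a)|u'-b|$ for every atom $b$. Lemma B.2 then gives
$$\psi(u)\ge(1+4a)^{-2}\big(1+(c-1)(1+\delta/2)^2-o(1)\big).$$
For small $a$, this contradicts $\psi(u)\le c+o(1)$. Hence $\Im\ell\ge\kappa N\sqrt d$.

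*Upper bound.* Every interval $I\subset[-1/2,1/2]$ satisfies $\nu_d(I)\le C(|I|+d)$. If $\Im u\ge Kd$ with $K\ge1$, then $\int|u-b|^{-2}\nu_d(db)\le C/(Kd)$. Minkowski's inequality yields
$$\psi(u)^{1/2}\le c_*(d)^{1/2}+CK^{-1/2}.$$
For a large fixed $K$, this gives $\psi(u)\le(1+c)/2$, and then $\Im\ell\le C\eta$ by (B.5) and (B.6). If instead $\Im u<Kd$, then $\Im\ell\le CN\sqrt d$ directly.

Thus $\Im\ell\asymp N\sqrt d$, with constants independent of $t\le1$. Since $-N\Im g=\Im\ell-\eta$, the lemma follows by taking $t_1$ small. ∎
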